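# A short proof of the variance bound for simple stratified simulation of multi-dimensional Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract** Simple stratified sampling (SSS) simulates $N=p^{2d}$ copies of a $d$-dimensional Markov chain by sorting them at each step and moving them with stratified random points. El Haddad, Lécot and L'Ecuyer proved that, after a fixed number of steps, the SSS estimator of the distribution function is unbiased and has variance $O(N^{-1-1/(2d)})$. Their theorem applies when each component is advanced separately by inversion, the transition distribution functions satisfy smoothness, variation and boundary conditions, and the initial sample is unbiased with variance of this order. We give a shorter, self-contained proof, which needs no additional hypothesis and yields a smaller constant. We draw twice from a random stratum and bound the probability that a coordinate hyperplane separates the two draws. This replaces the count of boundary cells, the covering of the state space and the external variation lemma of the original proof.

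## 1 Introduction

Expectations for a Markov chain on a continuous state space are commonly estimated by averaging over $N$ simulated copies. With independent copies, as in classical Monte Carlo (MC), the variance is of order $N^{-1}$. A better order can be reached by making the copies interact, so that their empirical distribution stays closer to the law of the chain.

Let $I:=(0,1)$ and $\mathcal X:=\mathcal X_1\times\cdots\times\mathcal X_d$, where each $\mathcal X_i=(a_i,b_i)$ is an interval, bounded or not. The chains studied here take values in $\mathcal X$ and satisfy

$$X_{n+1}=\varphi_{n+1}(X_n,U_{n+1}),\qquad \varphi_{n+1}(x,u)=\big(\varphi_{n+1,i}(x_i,u_i)\big)_{1\le i\le d}, \tag{1}$$

where the maps are measurable and $U_1,U_2,\ldots$ are uniform over $I^d$, independent of each other and of $X_0$. We write $P_n$ for the law of $X_n$.

Sorting the copies and advancing them with evenly spread random points is the principle of the Array-RQMC method of L'Ecuyer, Lécot and Tuffin [9]. For a stratified version in dimension one, they obtained a variance of $O(N^{-3/2})$ under monotonicity and variation conditions. The related SSS method was analyzed in dimension one in [3]. El Haddad, Lécot and L'Ecuyer [4, Proposition 1] then established the bound $O(N^{-1-1/(2d)})$ for SSS applied to (1). Their result concerns indicators of orthants at a fixed step, under the hypotheses recalled in Sect. 3.

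Other multi-dimensional results rely on sorting along a Hilbert curve. Under regularity conditions, Gerber and Chopin [5] obtain $o(N^{-1})$. Li et al. [11] obtain an explicit rate for Lipschitz models on a compact space. Du et al. [1] treat Metropolis–Hastings chains; their bound for joint updates in several dimensions assumes an estimate on the volume near the boundary of a set of inputs. These results concern different algorithms, and the proof in [4] is the only one that we know for the SSS bound.

Most of the work in that proof goes into a single transition. The transition is written as the quadrature of the indicator of a subset of $I^{2d}$, and the cells that meet the boundary of this subset are counted. The count involves a sum of oscillations, which is estimated by building a nested covering of $\mathcal X$ and appealing to a modified form of [8, Lemma 4].

We replace all these steps by one observation: two draws from a random stratum are separated by a given coordinate hyperplane, in a given order, with probability at most $1/(4p)$. It is applied once to the states and once to the uniform variates. The constant improves as a result. For the Gaussian random walk, each step adds $d/2$ to it, instead of $d(d+2)/4$.

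Several ingredients have precedents. Comparing two independent copies one input at a time is the idea of the Efron–Stein inequality [2, 12]. A union bound over half-spaces is used for noise sensitivity in [7]. That a threshold cuts at most one of a row of ordered strata is familiar from one-dimensional stratification and ordered resampling [6, 11]. Finally, our passage from one step to several steps is that of [4, 9], written with Minkowski's inequality; see also [1, Lemma 3.4]. What we contribute is the proof of the one-step bound.

Sect. 2 describes the method, and Sect. 3 contains the complete proof. The constants are evaluated for two examples in Sect. 4, and Sect. 5 concludes.

## 2 Markov Chain Simulation

Fix an integer $p\ge1$, and put $N:=p^{2d}$ and $[1,p]:=\{1,\ldots,p\}$. Call a family $(A_k)_{k\in[1,p]^d}$ of subsets of $\mathbb R^d$ *ordered* if, whenever $k$ and $k'$ differ only in entry $i$ and $k_i<k'_i$,

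$$x_i\le x'_i\quad\text{for all }x\in A_k,\ x'\in A_{k'}. \tag{2}$$

For example, the *cells*

$$C_\ell:=I^d\cap\prod_{i=1}^d\Big[\frac{\ell_i-1}{p},\frac{\ell_i}{p}\Big),\qquad \ell\in[1,p]^d,$$

form an ordered family. Given $N$ states $Y^n_1,\ldots,Y^n_N$ at step $n$, the SSS method produces the next $N$ states in two stages.

**(S1)** Sort the states by their first coordinate and cut the list into $p$ groups of equal size. Sort and cut each group in the same way by the second coordinate, and continue up to coordinate $d$, breaking ties by a fixed rule. This *batch sort* [8, 10] gives *batches* $B_k$, $k\in[1,p]^d$, each holding $p^d$ states counted with multiplicity. The batches form an ordered family, because two batches as in (2) were separated by the sort on coordinate $i$.

**(S2)** For each of the $N$ *strata* $(k,\ell)\in[1,p]^d\times[1,p]^d$, draw a state $Z_{k,\ell}$ uniformly from $B_k$ and a point $U_{k,\ell}$ uniformly from $C_\ell$. Given the past, all these draws are independent. The states at step $n+1$ are the $\varphi_{n+1}(Z_{k,\ell},U_{k,\ell})$.

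This is the algorithm of [4, Sect. 2.2]. There, a uniform point is generated in $C_k\times C_\ell$. The cube $C_k$ is cut into $p^d$ slabs of equal volume, one for each state of $B_k$, and the first $d$ coordinates of the point select a slab. This is a uniform draw from $B_k$, independent of the last $d$ coordinates.

For a nonnegative Borel function $s$ on $\mathcal X$, we set

$$P_n(s):=\int_{\mathcal X}s\,dP_n,\qquad \widehat P_n(s):=\frac1N\sum_{j=1}^N s(Y^n_j),\qquad Q_{n+1}s(x):=\int_{I^d}s(\varphi_{n+1}(x,u))\,du.$$

Thus $\widehat P_n(s)$ is the SSS estimator of $P_n(s)$, and $P_{n+1}(s)=P_n(Q_{n+1}s)$. For $z\in\mathcal X$, let $s_z$ be the indicator of the orthant $\{x\in\mathcal X: x_i<z_i\text{ for all }i\}$.

## 3 Theoretical Convergence

The hypotheses on the transitions are the following, for all $n\ge0$ and $1\le i\le d$.

**H1.** For each $x\in\mathcal X_i$, the map $\varphi_{n+1,i}(x,\cdot)$ is an increasing bijection from $I$ onto $\mathcal X_i$. Its inverse is denoted by $\psi_{n+1,i}(x,\cdot)$.

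**H2.** For each $y\in\mathcal X_i$, the function $g=\psi_{n+1,i}(\cdot,y)$ is of class $C^1$, tends to $0$ at $b_i$, and satisfies $\int_{\mathcal X_i}|g'(t)|\,dt\le M_{n+1,i}$, where the constant $M_{n+1,i}$ does not depend on $y$.

Put $\Pi_{n+1}:=\prod_iM_{n+1,i}$ and $\Sigma_{n+1}:=\sum_iM_{n+1,i}$. The initial states must satisfy two conditions.

**P1.** $\mathbb E[\widehat P_0(s)]=P_0(s)$ for every nonnegative Borel function $s$.

**P2.** $\mathrm{Var}(\widehat P_0(s_z))\le\beta_0N^{-1-1/(2d)}$ for some $\beta_0\ge0$ and all $z\in\mathcal X$.

These are hypotheses A1, A3, P1 and P2 of [4]. That paper also assumes that $\psi_{n+1,i}$ is smooth in its second argument, that $P_0$ has a density and that the initial states are independent. We do not use these three assumptions.

We begin with the separation estimate. We then treat one transition, and finally several.

**Lemma 1** *Let $(A_k)$ be an ordered family and let $K$ be uniform over $[1,p]^d$. Given $K$, let $W$ and $\widetilde W$ be independent and identically distributed, with values in $A_K$. Then, for $1\le i\le d$ and $t\in\mathbb R$,*

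$$\mathbb P(W_i<t\le\widetilde W_i)\le\frac1{4p}.$$

*Proof* The probability is the average over $k$ of $q_k(1-q_k)$, where $q_k:=\mathbb P(W_i<t\mid K=k)$. Fix all entries of $k$ except $k_i$, and let $k_i$ increase from $1$ to $p$. As soon as $q_k<1$, the set $A_k$ contains a point with $x_i\ge t$, so all later values of $q_k$ are $0$ by (2). Hence at most one of these $p$ terms $q_k(1-q_k)$ is nonzero, and that term is at most $1/4$. □

Let $\mathcal F_n$ be the $\sigma$-field generated by the simulation up to and including the sorting of the states of step $n$.

**Lemma 2** *Assume (1), H1 and H2. For every nonnegative Borel function $s$ and every $z\in\mathcal X$,*

$$\mathbb E[\widehat P_{n+1}(s)\mid\mathcal F_n]=\widehat P_n(Q_{n+1}s), \tag{3}$$

$$\mathrm{Var}(\widehat P_{n+1}(s_z)\mid\mathcal F_n)\le\frac{\Sigma_{n+1}+d}{4Np}. \tag{4}$$

*Proof* We work conditionally on $\mathcal F_n$, so the batches are fixed. Choose a batch uniformly at random and draw $Z,\widetilde Z$ from it, uniformly and independently. Independently of this, choose a cell uniformly at random and draw $U,\widetilde U$ from it in the same way. Then

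$$Y:=\varphi_{n+1}(Z,U)\quad\text{and}\quad\widetilde Y:=\varphi_{n+1}(\widetilde Z,\widetilde U)$$

are the results of carrying out (S2) twice in one random stratum.

The mean of $\widehat P_{n+1}(s)$ is $\mathbb E[s(Y)]$. Since $Z$ is uniform over the $N$ states, $U$ is uniform over $I^d$, and the two are independent, this gives (3).

Next, $N\widehat P_{n+1}(s_z)$ is a sum of independent Bernoulli variables, one per stratum. The variance of a Bernoulli variable is the probability that it equals $1$ while an independent copy equals $0$. Averaging over the strata and using the union bound, we get

$$N\,\mathrm{Var}(\widehat P_{n+1}(s_z))=\mathbb P\big(s_z(Y)=1,\ s_z(\widetilde Y)=0\big)\le\sum_{i=1}^d\mathbb P(Y_i<z_i\le\widetilde Y_i). \tag{5}$$

Let $g_i:=\psi_{n+1,i}(\cdot,z_i)$. By H1, the $i$th event on the right means that $U_i<g_i(Z_i)$ and $g_i(\widetilde Z_i)\le\widetilde U_i$. Splitting according to whether $U_i<g_i(\widetilde Z_i)$ or not gives

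$$\mathbb P(Y_i<z_i\le\widetilde Y_i)\le\mathbb P\big(U_i<g_i(\widetilde Z_i)\le\widetilde U_i\big)+\mathbb P\big(g_i(\widetilde Z_i)\le U_i<g_i(Z_i)\big).$$

The first term is at most $1/(4p)$ by Lemma 1 applied to the cells, because $\widetilde Z$ is independent of $(U,\widetilde U)$.

The second term equals $\mathbb E[(g_i(Z_i)-g_i(\widetilde Z_i))_+]$, because $U_i$ is uniform over $I$ and independent of $(Z,\widetilde Z)$. By the symmetry between $Z$ and $\widetilde Z$, this is

$$\frac12\,\mathbb E\big|g_i(Z_i)-g_i(\widetilde Z_i)\big|\le\int_{\mathcal X_i}|g_i'(t)|\;\mathbb P(Z_i<t\le\widetilde Z_i)\,dt\le\frac{M_{n+1,i}}{4p}.$$

The first inequality bounds the increment of $g_i$ by the integral of $|g_i'|$ between $Z_i$ and $\widetilde Z_i$; the two possible orders of these points contribute equally. The second is Lemma 1 applied to the batches, together with H2. Summing over $i$ in (5) proves (4). □

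We can now prove the theorem of [4].

**Proposition 1** *Assume (1), H1, H2, P1 and P2. For all $n\ge0$, the SSS estimator with $N=p^{2d}$ states has the following properties.*

1. *$\mathbb E[\widehat P_n(s)]=P_n(s)$ for every nonnegative Borel function $s$.*
2. *For every $z\in\mathcal X$,*

$$\mathrm{Var}(\widehat P_n(s_z))\le\frac{\beta_n}{N^{1+1/(2d)}},\qquad\text{where}\quad\beta_{n+1}:=\Pi_{n+1}^2\beta_n+\frac{\Sigma_{n+1}+d}{4}. \tag{6}$$

*Proof* 1. This follows by induction from P1, (3) and $P_{n+1}(s)=P_n(Q_{n+1}s)$.

2. Let $v_n:=\sup_{t\in\mathcal X}\mathrm{Var}(\widehat P_n(s_t))$. Suppose that a nonnegative function $c$ has the form $c(x)=\int_{\mathcal X}w(t)s_t(x)\,dt$ with $w$ integrable. Then $(\widehat P_n-P_n)(c)=\int_{\mathcal X}w(t)(\widehat P_n-P_n)(s_t)\,dt$, and Minkowski's inequality in $L^2$ gives

$$\mathrm{Var}(\widehat P_n(c))\le\|w\|_1^2\,v_n. \tag{7}$$

The function $Q_{n+1}s_z$ has this form, with $\|w\|_1\le\Pi_{n+1}$. Indeed, with $g_i$ as above, H1 and H2 give

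$$Q_{n+1}s_z(x)=\prod_{i=1}^dg_i(x_i)=\int_{\mathcal X}\prod_{i=1}^d\big(-g_i'(t_i)\big)\,s_t(x)\,dt.$$

By the law of total variance, Lemma 2 and (7),

$$\mathrm{Var}(\widehat P_{n+1}(s_z))\le\mathrm{Var}\big(\widehat P_n(Q_{n+1}s_z)\big)+\frac{\Sigma_{n+1}+d}{4Np}\le\Pi_{n+1}^2v_n+\frac{\Sigma_{n+1}+d}{4Np}.$$

Take the supremum over $z$. Since $Np=N^{1+1/(2d)}$, the bound (6) follows from P2 by induction. □

In [4, Proposition 1], the recursion for $\beta_n$ has the same factor $\Pi_{n+1}^2$ and the larger additive term $d(\Sigma_{n+1}+2)/4$. So (6) implies the bound stated there, for all $d$, $p$ and $n$. The two complements given in [4] follow as well.

**Corollary 1** *Under the hypotheses of Proposition 1, let $c\ge0$ be of class $C^d$ on $\mathcal X$, with $V(c):=\int_{\mathcal X}|\partial_1\cdots\partial_dc|\,dx<\infty$. Suppose that, for some permutation $\pi$ and each $i$, the function $\partial_{\pi(i+1)}\cdots\partial_{\pi(d)}c$ tends to $0$ as $x_{\pi(i)}\to b_{\pi(i)}$, the other variables being fixed. (For $i=d$, this function is $c$.) Then*

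$$\mathrm{Var}(\widehat P_n(c))\le V(c)^2\,\frac{\beta_n}{N^{1+1/(2d)}}.$$

*Proof* Integrating successively in $t_{\pi(1)},\ldots,t_{\pi(d)}$ shows that $c(x)=\int_{\mathcal X}w(t)s_t(x)\,dt$ with $w=(-1)^d\partial_1\cdots\partial_dc$. Apply (7) and (6). □

*Remark 1* In [4, Remark 1], the chain carries $d'$ further components. They are updated by an arbitrary measurable function of the whole state and of $U_{n+1}$, while the first $d$ components still satisfy (1), H1 and H2. One takes $N=p^{2d+d'}$ and sorts on all $d+d'$ coordinates. This gives an ordered family of $p^{d+d'}$ batches of $p^d$ states, and the cells are unchanged.

For $z\in\mathcal X$, regard $s_z$ as a function of the whole state that depends only on the first $d$ components. Assume P1 on the enlarged space, and P2 with the bound $\beta_0/(Np)$. The bound of Lemma 1 does not depend on the dimension, so the proofs of Lemma 2 and Proposition 1 apply as written, now with $Np=N^{1+1/(2d+d')}$. The estimator is therefore unbiased for every nonnegative Borel function of the whole state, and

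$$\mathrm{Var}(\widehat P_n(s_z))\le\frac{\beta_n}{N^{1+1/(2d+d')}}$$

with $\beta_n$ as in (6). The additive term in our recursion does not depend on $d'$, whereas in [4] it is $((d+d')\Sigma_{n+1}+2d)/4$.

## 4 Examples

We evaluate the bounds for the two models of [4], where numerical experiments can be found. Let $\Phi$ be the standard normal distribution function.

### 4.1 Diffusion

The Gaussian random walk on $\mathbb R^d$ with step size $h>0$ has $\varphi_{n+1,i}(x,u)=x+h\Phi^{-1}(u)$. The function $\psi_{n+1,i}(x,y)=\Phi((y-x)/h)$ decreases from $1$ to $0$ in $x$, so H1 and H2 hold with $M_{n+1,i}=1$. Under P1 and P2, we obtain $\beta_n=\beta_0+nd/2$, compared with $\beta_0+nd(d+2)/4$ in [4].

This chain also shows that the exponent in (6) cannot be increased. Start the chain and all its copies at the origin, so that P1 and P2 hold with $\beta_0=0$. Take $z=0$ and $p$ odd. At the first step, the Bernoulli variable of stratum $(k,\ell)$ has mean $\prod_i\theta_{\ell_i}$, where $\theta_j$ is $1$ for $j<(p+1)/2$, is $1/2$ for $j=(p+1)/2$, and is $0$ otherwise. The averages of $\theta_j$ and $\theta_j^2$ over $j\in[1,p]$ are $1/2$ and $1/2-1/(4p)$. Hence

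$$\mathrm{Var}(\widehat P_1(s_0))=\frac1N\left(\frac1{2^d}-\Big(\frac12-\frac1{4p}\Big)^d\right)\ge\frac{2^{-d-1}}{N^{1+1/(2d)}}.$$

### 4.2 An Asian Option

The state consists of a Black–Scholes asset price and its running average, so we are in the setting of Remark 1 with $d=d'=1$. The price moves according to $\varphi_{n+1,1}(x,u)=x\exp(m_{n+1}+h_{n+1}\Phi^{-1}(u))$, for constants $m_{n+1}\in\mathbb R$ and $h_{n+1}>0$. The function $\psi_{n+1,1}(x,y)=\Phi((\ln(y/x)-m_{n+1})/h_{n+1})$ again decreases from $1$ to $0$ in $x$, and $M_{n+1,1}=1$.

From a deterministic start, the estimator of the distribution function of the price after $n$ steps thus has variance at most $n/(2N^{4/3})$. The payoff of the option depends on the running average, and is covered neither by this bound nor by that of [4].

## 5 Conclusion

For chains of the form (1) satisfying H1, H2, P1 and P2, we have proved the theorem of El Haddad, Lécot and L'Ecuyer with a smaller constant, together with its extensions to regular cost functions and to additional components. The variance bound uses the sort only through the order property (2), which the batches of states share with the cells of the unit cube. One separation estimate therefore controls both the selection of a state and its displacement. The argument relies on the independence of the draws in different strata, so it does not apply as it stands to Array-RQMC, where each state is used exactly once.
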